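\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\poly}{poly}

\title{On Time Complexity of Exact Unlearning for Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long does it take to remove a record from a regularized logistic regression, if the new
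model must lie within a small distance $\eps$ of the retrained minimizer?
We give a deterministic algorithm that adds no noise and serves any number of adaptive requests.
After each request, its model and its whole memory are bit for bit those obtained by training
on the retained data. In dimension $d$ and with regularization $\mu$, one deletion takes
worst-case time $\mu^{-1}\exp\bigl(O(\sqrt{\ln d\cdot\ln(1/\eps)})\bigr)$.
For $N$ records, $d=N^{o(1)}$, and any inverse-polynomial accuracy, this is $N^{o(1)}/\mu$,
whereas earlier methods of this accuracy make passes over the retained data.
We also show that both factors are necessary, the second up to the constant in the exponent.
The lower bounds are unconditional for the product of auxiliary memory and records read.
Under the Strong Exponential Time Hypothesis, we prove bounds on time for all algorithms
with polynomial preprocessing. They locate the limit of sublinear-time unlearning at
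$\ln d\cdot\ln(1/\eps)=\Theta(\ln^2N)$.
\end{abstract}

\section{Introduction}

\subsection{Certified Unlearning and Running Time}

The owners of training data may withdraw it at any moment, and the purpose of an unlearning
algorithm is to honor such requests faster than by training again.
Ginart et al.~\cite{ginart} asked which learning algorithms admit deletions in time
sublinear in the size of the dataset, and posed the problem of finding tight bounds.
We address these questions for logistic regression and related linear models.

Suppose that a request changes a dataset $A$ of at most $N$ records into $A'$.
Let $y$ be the model returned after the request, and let $y^\star$ be the model that the same
procedure returns when it is trained directly on $A'$.
The procedure is \emph{$(q,\delta)$-unlearning}~\cite{ginart,guo,sekhari} if every measurable
set $Y$ satisfies
\begin{equation}\label{DefUnlearning}
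\P(y\in Y)\le e^q\,\P(y^\star\in Y)+\delta,
\qquad
\P(y^\star\in Y)\le e^q\,\P(y\in Y)+\delta .
\end{equation}
It is \emph{exact} if $q=\delta=0$. Following Doikov and Koloskova~\cite{dk}, we also ask for
closeness to the minimizer $x^\star(A')$ of the regularized empirical risk:
\begin{equation}\label{Accuracy}
\E\|y-x^\star(A')\|\le\eps .
\end{equation}
One record has weight about $1/N$ in the objective. We work with $\eps\le1/N$, so that the
tolerance is no larger than this weight.

Known methods either make passes over the data or have limited accuracy.
Gradient methods~\cite{neel} and the regularized Newton method of~\cite{dk} reach any $\eps$.
The number of iterations in~\cite{dk} is $O(\log(1/\eps))$ plus a term that depends on how far
the minimizer can move, but every iteration reads all retained records.
A single Newton step~\cite{guo} can be made with a stored Hessian and no retained
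data~\cite{sekhari}. Its error bound is of order $(m/N)^2$ after a total of $m$ deletions;
see~\cite{shang,kuang} for recent analyses of sequential requests.
Randomized stable algorithms~\cite{ullah21,ullah23} are exact and sublinear at statistical accuracy.
For example, \cite{ullah23} obtains unlearning complexity $O(N^{3/4})$ for logistic regression.
Randomized methods also need separate care when requests depend on the published
models~\cite{gupta}.

\subsection{Contributions}

Our upper and lower bounds are governed by the regularization parameter $\mu$ and by
\begin{equation}\label{Omega}
\boxed{\;\omega:=\exp\Bigl(\sqrt{\ln d\cdot\ln(1/\eps)}\Bigr).\;}
\end{equation}
For every $\xi>0$ we have $\omega\le d^{1/(4\xi)}\eps^{-\xi}$.

\begin{itemize}
\item We give a \emph{deterministic exact unlearning algorithm} (Theorem~\ref{ThmUpper}).
If a request changes $m$ records, leaves $n$ records, and moves the minimizer by $R$, it takes
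worst-case time $(m+n\min\{1,R\})\,\omega^{O(1)}$, up to a polynomial in the bit length of the
input numbers. For one deletion this is at most $\omega^{O(1)}/\mu$.
The entire memory is a function of the current dataset, so no error accumulates.

\item We prove an \emph{unconditional lower bound} (Theorem~\ref{ThmProbe}). The best possible
product of auxiliary memory and records read per deletion is
$\min\{N,\omega/\mu\}^{\Theta(1)}$.

\item Under the Strong Exponential Time Hypothesis (SETH), we prove \emph{lower bounds on time}
for randomized algorithms with any polynomial preprocessing (Theorem~\ref{ThmSETH}).
The exponent of $1/\mu$ cannot be improved. Moreover, when $\ln d\cdot\ln(1/\eps)$ is a large
multiple of $\ln^2N$, a deletion takes nearly linear time even for $\mu=1$.
Hence any method whose cost is polynomial in $d$ and $\log(1/\eps)$, as in~\cite{dk},
must spend nearly linear time per deletion.
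\end{itemize}

Several ingredients are known. Unlearning by subtraction from stored sums is due to Cao and
Yang~\cite{cao}. Polynomial summaries of linear models appear in~\cite{huggins}, and higher-order
expansions and sketches are used to predict the effect of deletions in~\cite{giordano,gunn}.
We use the shifted grids of Chan~\cite{chan}. Our memory guarantee is a form of history
independence~\cite{naor}, and spreading a rebuild over many updates is classical~\cite{overmars}.
The new step is to make the progress of each rebuild a Lipschitz function of the current model.
This is what allows a worst-case time bound together with a memory that has no history.

The closest lower bounds that we know concern dynamic least squares~\cite{jiang}, where the cost
in question is a power of $d$, and high-accuracy kernel problems~\cite{backurs,alman}.
Our reductions concern a plain linear model, which they control only by deleting records.

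\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $e_j$ for coordinate
vectors, $[N]=\{1,\dots,N\}$, and $\sigma(t)=1/(1+e^{-t})$.
Time is measured on a random access machine with words of logarithmic length.
All input numbers are binary fractions of at most $b$ bits, and our bounds include the cost
of arithmetic.

\section{Optimization Problem}

Records are kept in $N$ slots, indexed by the identifiers of their owners. The capacity $N$ is a
fixed public parameter. A dataset $A$ is a nonempty set of occupied slots, each holding a vector
$a_i\in\R^d$ with $\|a_i\|\le1$. Class labels are absorbed into the signs of these vectors.
We denote by $x^\star(A)$ the minimizer of
\begin{equation}\label{Objective}
f_A(x):=\frac1{|A|}\sum_{i\in A}\ell(\la a_i,x\ra)+\psi(x),
\qquad
\psi(x):=\frac\mu2\|x\|^2+\lambda\|x\|_1 ,
\end{equation}
where $0<\mu\le1$ and $\lambda\ge0$. A request $A\to A'$ deletes or inserts $m\ge1$ records. We put
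\[
n:=|A'|,\qquad R:=\|x^\star(A')-x^\star(A)\| .
\]

\subsection{Examples and Assumptions}

\begin{assumption}[Analytic Loss]\label{AssLoss}
The function $\ell$ is convex, and $|\ell^{(j)}(t)|\le(j-1)!$ for all $t\in\R$ and $j\ge1$.
For rational $t$ and $j\ge0$, the number $\ell^{(j)}(t)$ can be computed to $r$ bits in time
polynomial in $j$, $r$, and the length of $t$.
\end{assumption}

\begin{example}[Logistic Loss]\label{ExLogistic}
Let $\ell(t)=\ln(1+e^t)$, so $\ell'=\sigma$. If $|\operatorname{Im}z|\le\pi/2$, then
$\operatorname{Re}e^{-z}\ge0$ and $|\sigma(z)|\le1$. Cauchy's estimate on unit discs gives the
bounds on the derivatives. These derivatives are polynomials in $\sigma$, because
$\sigma'=\sigma-\sigma^2$, so they are efficiently computable.
\end{example}

Since $|\ell'|\le1$, we have $\|x^\star(A)\|\le1/\mu$. Deleting $m$ records changes the gradient
of the average in~\eqref{Objective} by at most $2m/|A|$ at every point. By strong convexity,
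\begin{equation}\label{Distance}
nR\le 2m/\mu .
\end{equation}
Lemma~2.1 of~\cite{dk} replaces the constant $2$ by the prediction error of $x^\star(A')$ on the
deleted records. Our time bound is stated through $R$, so it inherits this refinement.

\section{Algorithm}

Let $d\ge2$ and $\eps\le\min\{1/N,1/d,\mu\}$. Then $d\le\omega\le1/\eps$. We may assume that $\eps$
is a power of two. Choose powers of two $J\in(d,2d]$ and $\rho\in[\frac1{8\omega},\frac1{2\omega}]$,
and set
\begin{equation}\label{Params}
h:=\frac\rho J,\qquad w:=\frac h{16J},\qquad \eps_0:=\eps w,\qquad \zeta:=\frac{\mu\eps_0^2}8 .
\end{equation}
Let $p\ge2$ be the least integer with $(2\rho)^{p-1}\le\zeta/2$.
Since $\ln(1/\zeta)=O(\ln(1/\eps))$, we have $p=O(\ln(1/\eps)/\ln\omega)$, and so
\begin{equation}\label{Sizes}
(d+1)^p\le\omega^{O(1)},\qquad 1/w\le\omega^{O(1)} .
\end{equation}
The first quantity bounds the size of a Taylor model of degree $p$. The second controls how
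often such a model must be replaced. Balancing them leads to~\eqref{Omega}.

\subsection{Local Models}

We use $J$ grids. For $0\le j<J$, the \emph{centers} of grid $j$ are the points of
$h\,(\mathbb Z^d+\frac jJ(1,\dots,1))$ with $\|c\|_\infty\le2/\mu$.
The \emph{depth} of $x$ with respect to a center $c$, and the \emph{cell} of $c$, are
\[
\dep_c(x):=h/2-\|x-c\|_\infty,\qquad \square_c:=\{x:\dep_c(x)\ge0\}.
\]
Depth is $1$-Lipschitz. In each grid, a point has positive depth for at most one center.

For a record $a$ and a center $c$, expand
$\sum_{j=1}^p\frac1{j!}\ell^{(j)}(\la a,c\ra)\la a,u\ra^j$ in monomials of $u$.
A fixed deterministic routine approximates each coefficient by a fixed-point number, with error
at most $\zeta/(2p^2(d+1)^p)$. Call the resulting polynomial $P_{a,c}$.
For $0\le s\le|A|$, define the \emph{table}
\[
T_c(A,s):=\sum_{i\text{ among the first $s$ occupied slots of }A}P_{a_i,c}.
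\]
These sums are kept exactly, so subtracting a record leaves no rounding residue.
The table is \emph{full} if $s=|A|$. A full table gives the local model
\[
\tilde f_c(x):=\tfrac1{|A|}\,T_c(A,|A|)(x-c)+\psi(x),
\]
which is convex on $\square_c$ (see the proof of Lemma~\ref{LemLocal}).
Let $x_c(A)\in\square_c$ be its minimizer up to error $\zeta$ in function value, as returned by a
fixed deterministic implementation of the ellipsoid method.

\subsection{The Model and the Memory}

Different centers give slightly different solutions. For exact unlearning we must choose among
them by a rule that ignores the past. Call $c$ \emph{good} for $A$ if $\dep_c(x_c(A))\ge6w$.

\begin{lemma}\label{LemLocal}
For every dataset $A$, the following hold.
\begin{enumerate}
\item[(i)] If $x^\star(A)\in\square_c$ or $\dep_c(x_c(A))>\eps_0$, then
$\|x_c(A)-x^\star(A)\|\le\eps_0$.
\item[(ii)] A good center exists. Every good center has $\dep_c(x^\star(A))\ge5w$, so each grid
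has at most one.
\end{enumerate}
\end{lemma}

Let $c(A)$ be the good center with the smallest grid index. Our \emph{learning rule} is
\[
y(A):=x_{c(A)}(A).
\]
It depends only on the multiset of records, and $\|y(A)-x^\star(A)\|\le\eps_0\le\eps$.

As the model moves, new tables are needed, and building one from nothing reads every record.
We therefore fill each table gradually as the model moves into its cell, and empty it as the
model moves out:
\begin{equation}\label{Fill}
\boxed{\;s_c(A):=\Bigl\lceil\,|A|\cdot
\min\bigl\{1,\max\{0,\dep_c(y(A))/w\}\bigr\}\Bigr\rceil .\;}
\end{equation}
A table is full at depth $w$, well before its center can become good.

The \emph{memory} $\Sigma(A)$ contains the slots, a complete binary tree that counts occupied
slots in each dyadic interval, the pair $(y(A),c(A))$, and the triples
$(c,s_c(A),T_c(A,s_c(A)))$ with $s_c(A)>0$. There is at most one triple per grid.
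All fields have fixed positions and widths, and unused memory is zero.

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithm}[ht]
\caption{Deterministic Exact Unlearning}\label{Alg}
\begin{algorithmic}[1]
\REQUIRE Memory $\Sigma(A)$ with $y=y(A)$ and $\bar c=c(A)$; a request $A\to A'$.
\STATE Copy the changed records to scratch space. Update the slots and the tree.
\STATE For every $c$ with $\dep_c(y)\ge w$, update a copy of its full table and compute $x_c(A')$.
\IF{$\|x_{\bar c}(A')-y\|\le2w$}
\STATE Among the centers of Step 2, take the good one with the smallest grid index.
Store it and its solution as $c(A')$ and $y(A')$.
\STATE Add and subtract records to bring every table to the level $s_c(A')$.
\ELSE
\STATE Recompute the model and the tables from the records of $A'$.
\ENDIF
\STATE Erase the scratch space. \textbf{Return} $y(A')$.
\end{algorithmic}
\end{algorithm}

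\subsection{Exact Unlearning Guarantee}

\begin{theorem}\label{ThmUpper}
Let Assumption~\ref{AssLoss} hold, $d\ge2$, and $\eps\le\min\{1/N,1/d,\mu\}$.
There is $W=(b\,\omega)^{O(1)}$ with the following properties.
The memory $\Sigma(A)$ can be computed in time $NW$, and occupies at most $W$ bits besides the
slots and the tree. For every request, Algorithm~\ref{Alg} turns $\Sigma(A)$ into exactly
$\Sigma(A')$, returns a model with $\|y(A')-x^\star(A')\|\le\eps$, and runs in time at most
\begin{equation}\label{Time}
\bigl(m+n\min\{1,R\}\bigr)\cdot W .
\end{equation}
\end{theorem}

The algorithm does not need to know $R$. By induction over the requests and
by~\eqref{Distance}, we obtain the following.

\begin{corollary}\label{CorUpper}
For any sequence of requests, even one chosen with knowledge of the whole memory,
Algorithm~\ref{Alg} satisfies~\eqref{DefUnlearning} with $q=\delta=0$ and
satisfies~\eqref{Accuracy}. A single deletion takes time $O(W/\mu)$.
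If $d,b\le N^{o(1)}$ and $\eps\ge N^{-O(1)}$, this is $N^{o(1)}/\mu$.
\end{corollary}

In the last regime with constant $\mu$, one can delete the records one at a time, publishing every
intermediate model, in total time $N^{1+o(1)}$. We have not optimized the exponent in $W$, and we
do not claim that the method is practical. Like retraining, it keeps the retained records, and it
does not hide a deleted record from someone who saw the earlier model.

\section{Lower Bounds}

In this section $\ell$ is the logistic loss, $\lambda=0$, and $\mu$ is a power of four.
An algorithm is trained on $N$ records and then receives single deletions. It must
satisfy~\eqref{Accuracy} after each of them. It may be randomized, the sequence is fixed in advance,
and we do not require~\eqref{DefUnlearning}. The bounds therefore hold for all $q$ and $\delta$.
We say that the \emph{amortized cost} is $U$ if the expected total cost of every deletion sequence
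is at most $NU$. All hard instances have $b=O(\log N)$.

\subsection{Memory and Records Read}

First suppose that the records stay in their slots, and that the algorithm keeps $S$ additional
bits between requests. These bits may initially be any function of the data. Reading one record
has unit cost. Computation, scratch space within a request, a random string, and the history of
requests are free.

\begin{theorem}\label{ThmProbe}
There is an absolute constant $c>0$ such that the following holds for all large $N$.
If $\ln^2N\le d\le N$, $1/N\le\mu\le1$, and $\eps\le N^{-5}$, then every algorithm with $S$
additional bits and amortized cost $U$ has
\[
(S+1)(U+1)\;\ge\;c\cdot\max\Bigl\{\frac1{\mu\ln^{11}N},\;\min\{N,\omega\}^{c}\Bigr\}.
\]
\end{theorem}

Algorithm~\ref{Alg} has $S\le W$ and $U=O(W/\mu)$, because its tree is determined by the history
of requests. Retraining has $S=0$ and $U\le N$. Since $\ln\omega\ge\sqrt{\ln N}$, the factor
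$\ln^{11}N$ is negligible on the logarithmic scale. This gives a matching pair of bounds.

\begin{corollary}
Throughout the range of Theorem~\ref{ThmProbe}, the optimal value of $\ln\bigl((S+1)(U+1)\bigr)$ is
\[
\Theta\Bigl(\min\Bigl\{\ln N,\;\ln\tfrac1\mu+\sqrt{\ln d\cdot\ln\tfrac1\eps}\Bigr\}\Bigr).
\]
\end{corollary}

\subsection{Time after Arbitrary Preprocessing}

Now the algorithm may build any data structure, and the cost is running time.
We assume SETH for randomized algorithms and use only the following
consequence~\cite{williams,ipz}.

\medskip\noindent
\textbf{Orthogonal Vectors.} For every $\theta>0$ there is $\kappa$ such that no bounded-error
algorithm, given two lists of $K$ vectors in $\{0,1\}^{\lceil\kappa\ln K\rceil}$, decides in time
$O(K^{2-\theta})$ whether a vector of the first list is orthogonal to a vector of the second.

\begin{theorem}\label{ThmSETH}
Assume SETH. Fix $\xi\in(0,1)$, $P\ge3$, and an efficiently computable $d=d(N)$ with
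$\ln^2N\le d\le N$. Consider algorithms with training time $O(N^P)$.
\begin{enumerate}
\item[(a)] Let $\beta\in(\xi,1]$ be rational, let $\mu$ be the least power of four with
$\mu\ge N^{-\beta}$, and let $\eps\le N^{-5}$. No such algorithm has amortized time $O(N^{\beta-\xi})$.
\item[(b)] There is $C=C(\xi,P)$ such that, if $\mu=1$ and $\ln d\cdot\ln(1/\eps)\ge C\ln^2N$,
then no such algorithm has amortized time $O(N^{1-\xi})$.
\end{enumerate}
\end{theorem}

By (a) and Corollary~\ref{CorUpper}, the optimal time per deletion is $N^{\beta\pm o(1)}$ when
$d=N^{o(1)}$ and $\eps=N^{-5}$. For the common choice $\mu\approx N^{-1/2}$ it is $N^{1/2\pm o(1)}$.
For $\mu=1$ and $\eps\le1/N$, Theorem~\ref{ThmUpper} gives time $O(N^\xi)$ when
$\ln d\cdot\ln(1/\eps)$ is a small multiple of $\ln^2N$, and (b) excludes time $O(N^{1-\xi})$ when it
is a large multiple. Taking $d=\lceil\ln^2N\rceil$ in (b) also excludes every bound of the form
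$N^{1-\Omega(1)}\poly(d,1/\mu,\log(1/\eps))$.

\subsection{Deletions as Queries}

Both theorems use one search problem. Fix integers $k\ge1$ and $Z\ge2$, and put $D=kZ$ and
$N_0=\lfloor N/4\rfloor$. A \emph{pattern} is a product set $X=X^1\times\dots\times X^k\subseteq[Z]^k$.
Given patterns $X_1,\dots,X_{N_0}$, a \emph{query} is a word $v\in[Z]^k$, and its answer is whether
$v\in X_i$ for some $i$.

We say that \emph{deletions answer $Q$ queries at accuracy $\eps_1$} if there is a dataset of $N$
records, in dimension at most $D+2$, with the following properties.
\begin{itemize}
\item Record $i\le N_0$ depends only on $X_i$. The other records do not depend on the patterns.
\item Any list of $Q$ words can be translated, without looking at the patterns, into $Q$ consecutive
runs of deletions of these other records.
\item The answer to each word can be decoded from $\eps_1$-approximations of one coordinate of the
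minimizers during its run. Translation and decoding take total time $N\poly(\log N)$.
\end{itemize}

\begin{lemma}\label{LemWeak}
Let $N$ be large, $Z=2$, $k\le\ln^2N$, and $1/N\le\mu\le\ln^{-11}N$. Then deletions answer
$Q=\lceil1/(\mu\ln^{11}N)\rceil$ queries at accuracy $N^{-2}$, with $b=O(\log N)$.
\end{lemma}

\begin{lemma}\label{LemPrecise}
Let $M$ be large, $M\le N$, $k\le\ln^2M$, $D\le\sqrt M$, and $\mu=1$. Suppose that at most $M$
patterns are nonempty. Then deletions answer $Q=\lceil M/(D\ln^7M)\rceil$ queries at an accuracy
$\eps_1$ with
\[
\ln(1/\eps_1)=\ln N+O\bigl(k(\ln M+k\ln k)\bigr),\qquad b=O(\ln M+k\ln k).
\]
\end{lemma}

In the first lemma, about $N\mu$ deletions steer the model to a point where only the matching
records have a noticeable loss. In the second, the model hardly moves. Accurate values along its
short path reveal its first $2k-1$ derivatives, and these determine the number of matching records.

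\begin{thebibliography}{99}\small
\bibitem{abboud} A.~Abboud and V.~Vassilevska Williams. Popular conjectures imply strong lower bounds
for dynamic problems. \emph{FOCS}, 2014.
\bibitem{alman} J.~Alman, T.~Chu, A.~Schild, and Z.~Song. Algorithms and hardness for linear algebra
on geometric graphs. \emph{FOCS}, 2020.
\bibitem{backurs} A.~Backurs, P.~Indyk, and L.~Schmidt. On the fine-grained complexity of empirical
risk minimization: Kernel methods and neural networks. \emph{NeurIPS}, 2017.
\bibitem{cao} Y.~Cao and J.~Yang. Towards making systems forget with machine unlearning.
\emph{IEEE S\&P}, 2015.
\bibitem{chan} T.~M.~Chan. Approximate nearest neighbor queries revisited.
\emph{Discrete Comput.\ Geom.}, 20, 1998.
\bibitem{dk} N.~Doikov and A.~Koloskova. On optimization complexity of second-order certified
unlearning. arXiv:2607.20192, 2026.
\bibitem{ginart} A.~Ginart, M.~Guan, G.~Valiant, and J.~Zou. Making AI forget you: Data deletion in
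machine learning. \emph{NeurIPS}, 2019.
\bibitem{giordano} R.~Giordano, M.~I.~Jordan, and T.~Broderick. A higher-order Swiss army
infinitesimal jackknife. arXiv:1907.12116, 2019.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and
Combinatorial Optimization}. Springer, 1988.
\bibitem{gunn} S.~Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.
\bibitem{guo} C.~Guo, T.~Goldstein, A.~Hannun, and L.~van der Maaten. Certified data removal from
machine learning models. \emph{ICML}, 2020.
\bibitem{gupta} V.~Gupta, C.~Jung, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and C.~Waites. Adaptive
machine unlearning. \emph{NeurIPS}, 2021.
\bibitem{huggins} J.~Huggins, R.~Adams, and T.~Broderick. PASS-GLM: Polynomial approximate sufficient
statistics for scalable Bayesian GLM inference. \emph{NeurIPS}, 2017.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential
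complexity? \emph{J.\ Comput.\ Syst.\ Sci.}, 63, 2001.
\bibitem{jiang} S.~Jiang, B.~Peng, and O.~Weinstein. The complexity of dynamic least-squares
regression. \emph{FOCS}, 2023.
\bibitem{kuang} Q.~Kuang and Y.~Xia. Minimax Gaussian mechanisms for continual machine unlearning.
arXiv:2610.11628, 2026.
\bibitem{naor} M.~Naor and V.~Teague. Anti-persistence: History independent data structures.
\emph{STOC}, 2001.
\bibitem{neel} S.~Neel, A.~Roth, and S.~Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods
for machine unlearning. \emph{ALT}, 2021.
\bibitem{nrs} N.~Nisan, S.~Rudich, and M.~Saks. Products and help bits in decision trees.
\emph{FOCS}, 1994.
\bibitem{overmars} M.~H.~Overmars. \emph{The Design of Dynamic Data Structures}. Springer, 1983.
\bibitem{sekhari} A.~Sekhari, J.~Acharya, G.~Kamath, and A.~T.~Suresh. Remember what you want to
forget: Algorithms for machine unlearning. \emph{NeurIPS}, 2021.
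\bibitem{shang} C.~Shang, H.~Zou, B.~Zhu, and A.~Maleki. Error accumulation in second-order
sequential machine unlearning. arXiv:2611.03445, 2026.
\bibitem{ullah23} E.~Ullah and R.~Arora. From adaptive query release to machine unlearning.
\emph{ICML}, 2023.
\bibitem{ullah21} E.~Ullah, T.~Mai, A.~Rao, R.~Rossi, and R.~Arora. Machine unlearning via
algorithmic stability. \emph{COLT}, 2021.
\bibitem{williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its
implications. \emph{Theor.\ Comput.\ Sci.}, 348, 2005.
\end{thebibliography}

\appendix
\section{Proofs}

We use the ellipsoid method in the following form. It is the reduction of weak optimization to weak
separation~\cite[Chapter 4]{gls}, applied to an epigraph.

\begin{proposition}\label{PropEllipsoid}
Let $g$ be convex on a box in $\R^d$. Suppose that an oracle returns, at rational points of the box
and to any requested number of bits, the value of $g$ and a subgradient, both bounded in norm by
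$\Gamma$. Let $L$ be the total bit length of the box, $\Gamma$, and $\zeta>0$.
A deterministic algorithm finds a rational point of the box with value at most $\min g+\zeta$,
using $\poly(d,L)$ time and oracle calls, each with $\poly(d,L)$ bits.
\end{proposition}

We always use one $\Gamma$ that depends only on the fixed parameters. Then $L$ is polynomial in $d$,
$b$, and $\ln(1/\eps)$.

\subsection{Proof of Lemma~\ref{LemLocal}}

Let $x\in\square_c$ and $u=x-c$. Then $|\la a,u\ra|\le h\sqrt d/2\le\rho$ for every record $a$.
Use the Lagrange remainder and $|\ell^{(p+1)}|\le p!$. The Taylor polynomial approximates
$\ell(\la a,x\ra)-\ell(\la a,c\ra)$ within $\rho^{p+1}$, and its Hessian approximates the Hessian of
this function within $p\rho^{p-1}$. Both errors are at most $(2\rho)^{p-1}\le\zeta/2$.

There are at most $(d+1)^p$ monomials. On the cell, each has absolute value at most $1$ and Hessian
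norm at most $p^2$. So rounding adds at most $\zeta/2$ to each error.
Consequently $\tilde f_c$ is within $\zeta$ of $f_A$ on $\square_c$, up to an additive constant, and
the Hessian of its polynomial part is at least $-\zeta I$. As $\zeta\le\mu$, the function
$\tilde f_c$ is convex on $\square_c$.

Let $z$ minimize $f_A$ on $\square_c$. Then $f_A(x_c(A))\le f_A(z)+3\zeta$, and strong convexity gives
\[
\|x_c(A)-z\|\le\sqrt{6\zeta/\mu}\le\eps_0 .
\]
If $x^\star(A)\in\square_c$, then $z=x^\star(A)$. If $\dep_c(x_c(A))>\eps_0$, then $z$ is interior to
the cell, and again $z=x^\star(A)$ by convexity. This proves (i).

In each coordinate, the cell boundaries of all grids together are spaced $h/J=16w$ apart.
So each coordinate of $x^\star(A)$ is at distance less than $8w$ from a boundary of at most one grid.
Since $J>d$, some grid has a center with $\dep_c(x^\star(A))\ge8w$.
By (i) and $\eps_0\le w/2$, this center is good. Conversely, (i) shows that every good center has
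$\dep_c(x^\star(A))\ge6w-\eps_0\ge5w$. \qed

\subsection{Proof of Theorem~\ref{ThmUpper}}

The numbers $d$, $J$, $\log N$, and $\ln(1/\eps)$ are all at most $\omega^{O(1)}$.
By~\eqref{Sizes} and Proposition~\ref{PropEllipsoid}, each of the following takes time at most
$W_0=(b\,\omega)^{O(1)}$: computing $P_{a,c}$; adding it to or subtracting it from a table; computing
$x_c$ from a full table; updating the tree; and finding the occupied slot of a given rank.
The same bound holds for the length of a table and of $y(A)$, which proves the claim about space.

\paragraph{Training.}
Apply Proposition~\ref{PropEllipsoid} to $f_A$ on $[-1/\mu,1/\mu]^d$, reading all records for each
oracle call. This gives $\hat x$ with $\|\hat x-x^\star(A)\|\le\eps_0$.
By Lemma~\ref{LemLocal}(ii), every good center is among the at most $J$ centers with
$\dep_c(\hat x)>0$. Build their full tables, test which are good, and obtain $c(A)$ and $y(A)$.
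Then build the tables prescribed by~\eqref{Fill}. Given the slots and the tree, all this takes time
$|A|\,(b\,\omega)^{O(1)}$.

\paragraph{Converting a table.}
We can turn $T_c(A,s)$ into $T_c(A',s')$ with at most
\begin{equation}\label{Convert}
2m+|s-s'|
\end{equation}
additions and subtractions. Before changing the tree, note the slot $i$ of rank $s$ in $A$, with
$i=0$ if $s=0$. Add or subtract the changed records in slots at most $i$. The result is
$T_c(A',s'')$ for some $s''$ with $|s''-s|\le m$. Then add or subtract the records of $A'$ with ranks
between $s''$ and $s'$. The arithmetic is exact, so the result is exactly $T_c(A',s')$.

\paragraph{Correctness.}
By~\eqref{Fill}, the centers of Step~2 have full tables. They include $\bar c$, because
$\dep_{\bar c}(y)\ge6w$. If the test in Step~3 fails, the algorithm computes $\Sigma(A')$ by training.
Suppose that it succeeds. Then $\dep_{\bar c}(x_{\bar c}(A'))\ge4w$, and
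Lemma~\ref{LemLocal}(i) gives $\|x^\star(A')-y\|\le2w+\eps_0\le3w$.
By Lemma~\ref{LemLocal}(ii), every center that is good for $A'$ has $\dep_c(y)\ge2w$, and hence was
examined in Step~2. So Step~4 finds the true $c(A')$ and $y(A')$, and Step~5 produces the tables of
$\Sigma(A')$. Accuracy follows from Lemma~\ref{LemLocal}(i).

\paragraph{Time.}
Steps 1--4 take time $O(JmW_0)$. Step~5 converts at most $2J$ tables.
Since $\|y(A')-y\|\le R+2\eps w$ and $n\eps\le1$, formula~\eqref{Fill} gives
\[
|s_c(A')-s_c(A)|\le1+m+n\min\Bigl\{1,\frac{\|y(A')-y\|}w\Bigr\}
\le3+m+\frac nw\min\{1,R\}.
\]
By~\eqref{Convert} and~\eqref{Sizes}, Step~5 is within the bound~\eqref{Time}.

It remains to bound Step~7. If $R\le w$, then $\|x^\star(A')-y\|\le w+\eps_0$, so
$x^\star(A')\in\square_{\bar c}$. Lemma~\ref{LemLocal}(i) then gives
$\|x_{\bar c}(A')-y\|\le w+2\eps_0\le2w$, and the test succeeds.
Thus Step~7 runs only if $R>w$. In that case $n\le\frac nw\min\{1,R\}$, so its cost is also
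within~\eqref{Time}. Erasing the scratch space takes no longer than writing it. \qed

\subsection{Proof of Lemma~\ref{LemWeak}}

Here and in the next proof, coordinate $0$ is the one used for decoding.
We identify coordinates $1,\dots,D$ with the pairs $(l,z)\in[k]\times[Z]$.
For a word $v$, let $\bar v$ be the indicator vector of the $k$ pairs $(l,v_l)$.

\paragraph{Dataset.}
Let $\eta$ be the largest power of two with $\eta\le1/(D+1)$, let $H=\lceil10\ln N\rceil/\eta$, and let
$\alpha$ be the power of two with $4H\le1/\alpha<8H$. Then $H=O(\ln^3N)$, and $\mu\le\alpha^2/16$ for
large $N$. Put $L=\lfloor\alpha N/(16D)\rfloor$. The records are:
\begin{itemize}
\item $a_i=\eta\bigl(e_0+\sum_{(l,z):\,z\notin X_i^l}e_{(l,z)}\bigr)$ for $i\le N_0$;
\item $L$ copies of each of the $2D$ \emph{controls} $\frac12(e_{D+1}\pm e_j)$, $j\in[D]$;
\item $L$ zero vectors;
\item copies of $-\alpha e_{D+1}$ in all remaining slots, of which there are at least $N/2$.
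\end{itemize}

\paragraph{Deletions.}
Each run has exactly $m_0=2k\lceil2N\mu H\rceil$ deletions, so the size $n$ at its end is known in
advance. Let $L_j^\pm$ be the numbers of remaining controls. For the word $v$, delete controls until
\[
L_j^+-L_j^-=\lceil2n\mu H\rceil\,\bar v_j\qquad\text{for all }j\in[D].
\]
At most $2k$ differences change, each by at most $\lceil2N\mu H\rceil$. Complete the run by deleting
zero vectors. We have $L/m_0=\Omega(1/(\mu\ln^{10}N))$, so $Qm_0\le L$ for large $N$.
Hence no supply runs out, and always $n\ge N/2$.

\paragraph{Decoding.}
Let $x^\star$ be the minimizer at the end of the run. At any point with $x_{D+1}<1/\alpha$, the
partial derivative of $nf_{A'}$ in the last coordinate is at most
\[
\frac{\alpha N}{16}-\frac{\alpha N}2\sigma(-1)+\frac{N\mu}\alpha<0,
\]
because $\sigma(-1)>1/4$. Therefore $x^\star_{D+1}\ge4H$.

Fix the last coordinate at this value, and write $z$ for the other coordinates and $z^\star$ for
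their optimal values. Then $nf_{A'}=g(z)+\sum_{i\le N_0}\ell(\la a_i,z\ra)$, where $g$ collects the
other records and the regularizer. The function $g$ is strongly convex with constant $n\mu\ge1/2$.
Consider
\[
\bar z:=-\frac{\lceil2n\mu H\rceil}{2n\mu}\,\bar v ,
\]
whose nonzero coordinates lie in $[-H-1,-H]$. At $\bar z$, the argument of the loss of each control is
at least $H$, so its derivative is within $N^{-10}$ of $1$. If all these derivatives were equal to
$1$, the gradient of $g$ would vanish. Hence $\|\nabla g(\bar z)\|\le N^{-9}$.
Also, $\la a_i,\bar z\ra=0$ if $v\in X_i$, and $\la a_i,\bar z\ra\le-10\ln N$ otherwise.

If no pattern contains $v$, the whole gradient at $\bar z$ has norm at most $2N^{-9}$.
Thus $|x_0^\star|\le\|z^\star-\bar z\|\le4N^{-9}$.

Suppose that $v\in X_j$, and let $s=\sum_{i\le N_0}\sigma(\la a_i,z^\star\ra)$.
Optimality gives $\|\nabla g(z^\star)\|\le s$, and so $\|z^\star-\bar z\|\le2(s+N^{-9})$.
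If $s\le1/4$, then $\la a_j,z^\star\ra\ge-1$ and $s\ge\sigma(-1)>1/4$, a contradiction.
So $s>1/4$, and optimality in coordinate $0$ gives
\[
|x_0^\star|=\frac{\eta s}{n\mu}\ge\frac\eta{4N}\ge4N^{-2}.
\]
An approximation within $N^{-2}$ distinguishes the two cases. \qed

\subsection{Proof of Lemma~\ref{LemPrecise}}

We start with an interpolation estimate. Let $F(z)=\sum_jF_jz^j$ be holomorphic with $|F|\le M$ on
$|z|<r$. Take $p+1$ nodes of modulus at most $\beta\le r/2$, with pairwise distances at least
$\alpha$, and suppose that the values of $F$ there are known within $\gamma$.
Then the coefficients $\hat F_j$ of the interpolating polynomial satisfy
\begin{equation}\label{Interp}
|\hat F_j-F_j|\le(4\beta/\alpha)^p\,\beta^{-j}\bigl(\gamma+2M(\beta/r)^{p+1}\bigr),
\qquad 0\le j\le p.
\end{equation}
Indeed, interpolation reproduces the Taylor polynomial of degree $p$. By Cauchy's estimate, the
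remainder at each node is at most $2M(\beta/r)^{p+1}$. There are $p+1\le2^p$ Lagrange basis
polynomials, and the $j$th coefficient of each has modulus at most $2^p\beta^{p-j}/\alpha^p$.

\paragraph{Dataset.}
Let $G$ be the least power of two with $G\ge M(32k)^{8k}$. Put
\[
\eta=G^{-2},\qquad \eps_1=G^{-50k}/N,\qquad L=\lfloor N/(4D)\rfloor .
\]
Let $I$ be the set of indices of the nonempty patterns. For $i\in I$, record $i$ is $\eta\chi_i$, where
\[
\chi_i:=e_0+\sum_{(l,z):\,z\in X_i^l}e_{(l,z)} .
\]
Outside the first $N_0$ slots, place $L$ copies of each \emph{control} $\eta^2e_j$, $j\in[D]$.
All other records are zero. At least $N/2$ of the zeros lie outside the first $N_0$ slots.
The values of $\eps_1$ and $b$ are as claimed.

\paragraph{Deletions.}
We delete records in \emph{packets} of $g=\lfloor N/M\rfloor$ equal vectors.
Let $p_1=\lceil30k\log_MG\rceil+2$. The run for a word $v$ has stages $t=0,\dots,2k-1$.
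Each stage $t\ge1$ starts by deleting one packet of each of the $k$ controls with $\bar v_j=1$.
Then every stage deletes $p_1+1$ packets of zeros, and we observe the model after each of these.

A run uses at most $m_0=2k(k+p_1+1)=O(\ln^6M)$ packets.
Since $L/g\ge M/(8D)$, we have $Qgm_0\le L$ for large $M$. So no supply runs out, and always $n\ge N/2$.

\paragraph{The minimizer as a holomorphic function.}
Let $n_0$ be the number of records, and $L_j$ the number of copies of control $j$, at the start of
the run. At an observation in stage $t$ with $n$ records, put
\[
u=\eta x,\qquad \nu=\frac{n_0}n,\qquad \tau=t\Delta,\qquad
\Delta:=\frac{g\eta^3}{2n_0}\in[G^{-7},G^{-6}].
\]
In these variables the optimality condition is
\begin{equation}\label{Fixed}
u=\nu\Bigl[\,2\tau\sum_{j=1}^D\bar v_j\sigma(\eta u_j)e_j
-\frac{\eta^2}{n_0}\sum_{i\in I}\sigma(\la\chi_i,u\ra)\chi_i
-\frac{\eta^3}{n_0}\sum_{j=1}^DL_j\sigma(\eta u_j)e_j\Bigr].
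\end{equation}
Now allow complex values with $|\tau|<r_0:=1/(16k)$, $|\nu|\le2$, and $\|u\|_1\le1/2$, extending
$\la\cdot,\cdot\ra$ bilinearly. All arguments of $\sigma$ have modulus at most $1/2$. There
$|\sigma|\le1$ and $|\sigma'|\le1$, by Example~\ref{ExLogistic} and Cauchy's estimate.

Measure everything in the $\ell_1$-norm. The first term in the brackets has norm at most $1/8$ and
Lipschitz constant at most $\eta/8$. For the sum of the other two terms, both the norm and the
Lipschitz constant are at most $\eta^2(D+2)\le\eta/2$.
So the right side of~\eqref{Fixed} is a contraction of the ball into itself.
Its fixed point $u(\tau,\nu)$ is the uniform limit of the iterates started at zero. It is therefore
holomorphic in the parameters, and real when they are real.
At our observations it equals $\eta x^\star$, since the optimality condition has only one real solution.

Define
\[
\Phi(\tau,\nu):=\sum_{i\in I}\sigma(\la\chi_i,u(\tau,\nu)\ra),\qquad |\Phi|\le M .
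\]
Coordinate $0$ of~\eqref{Fixed} says that $\Phi=-nx_0^\star/\eta$.
Thus each observation gives a value of $\Phi$ within $N\eps_1/\eta\le G^{-48k}$.

Let $s_i=\la\chi_i,\bar v\ra\in\{0,\dots,k\}$, so that $v\in X_i$ if and only if $s_i=k$.
The first term in~\eqref{Fixed} equals $\tau\bar v$ at $u=0$. The bounds above then give
$\|u(\tau,1)-\tau\bar v\|_1\le\eta$, and hence
$|\Phi(\tau,1)-\sum_{i\in I}\sigma(\tau s_i)|\le M\eta$ for $|\tau|<r_0$.
Let $\Phi_j$ and $\sigma_j$ be the Taylor coefficients at zero of $\Phi(\cdot,1)$ and $\sigma$.
Cauchy's estimate yields
\begin{equation}\label{Moments}
\Bigl|\Phi_j-\sigma_j\sum_{i\in I}s_i^j\Bigr|\le M\eta\,(16k)^{j}\le\frac1G,\qquad j\le2k-1 .
\end{equation}

\paragraph{Removing the change in the number of records.}
Fix a stage $t$, and apply~\eqref{Interp} to $F(z)=\Phi(t\Delta,1+z)$ with $r=1$, $p=p_1$, and $j=0$.
The nodes $z=n_0/n-1$ have modulus at most $\beta=2m_0/M$. They are at least
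$g/N\ge\alpha:=1/(2M)$ apart. For large $M$ we have $32m_0^2\le\sqrt M$, and we recover
$\Phi(t\Delta,1)$ with error at most
\[
(16m_0)^{p_1}G^{-48k}+4m_0\Bigl(\frac{32m_0^2}M\Bigr)^{p_1}
\le M^{p_1}G^{-48k}+M^{1-p_1/2}\le2G^{-15k}\le\Delta^{2k}.
\]
Here we used $M^2G^{30k}\le M^{p_1}\le G^{33k}$.

\paragraph{Decoding.}
Apply~\eqref{Interp} to $\Phi(\cdot,1)$ at the nodes $t\Delta$, with $r=r_0$, $p=2k-1$,
$\alpha=\Delta$, $\beta=2k\Delta$, and $\gamma=\Delta^{2k}$.
We obtain each $\Phi_j$, $j\le2k-1$, with error at most
\[
(8k)^{2k-1}\bigl(\Delta+4kM\Delta(16k)^{2k}\bigr)\le G\Delta\le1/G .
\]
We have $\sigma(z)=\frac12+\frac12\tanh\frac z2$, and the odd derivatives of $\tanh$ at zero are
nonzero integers. Thus $|\sigma_j|\ge2^{-j-1}/j!\ge(4k)^{-2k}$ for odd $j\le2k-1$.
By~\eqref{Moments}, we know the integers $\sum_is_i^j$ for these $j$ within $2(4k)^{2k}/G<1/2$, and
rounding gives them exactly. They determine
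\[
\sum_{i\in I}s_i\prod_{l=1}^{k-1}(s_i^2-l^2),
\]
because the summand is an odd polynomial of degree $2k-1$. The summand vanishes at $0,\dots,k-1$ and
is positive at $k$. So the sum is positive if and only if some pattern contains $v$.
Decoding one run takes $\poly(\log N)$ operations on rationals of length $\poly(\log N)$. \qed

\subsection{Proof of Theorem~\ref{ThmProbe}}

Suppose that
\begin{equation}\label{Markov}
2N^2\eps\le\eps_1 .
\end{equation}
By Markov's inequality and a union bound, with probability at least $1-1/N\ge3/4$ all outputs along
a fixed sequence have error at most $\eps_1/2$. Then all queries are answered correctly, even after
truncating the outputs to $O(\log(1/\eps_1))$ bits. Unused coordinates of the records are set to zero.

\paragraph{From queries to a lower bound.}
Suppose that deletions answer $Q\le\min\{Z^k,N/20\}$ queries whenever at most $Q$ patterns are
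nonempty, and that~\eqref{Markov} holds. We claim that
\begin{equation}\label{SU}
(S+1)(U+1)=\Omega(Q).
\end{equation}
The argument is a direct product bound followed by a union bound over the memory, in the spirit
of~\cite{nrs}. Let $V=3S+12$. If $V>Q$, there is nothing to prove.
Otherwise take $V$ disjoint blocks of $t=4\lfloor N_0/(4V)\rfloor$ pattern slots, so that $tV\ge N/10$.
Assign a different word to each block.

In each block, independently choose a uniformly random marked slot and a fair bit. If the bit is
one, the marked slot holds the pattern that consists of the word of the block. All other patterns are
empty. A \emph{sweep} queries all $V$ words, so its correct answers are the $V$ bits.
We perform $\lfloor Q/V\rfloor$ sweeps.

Fix a sweep, the random string, and one value of the $S$ bits at the start of the sweep. This defines
a deterministic procedure that reads slots and guesses the bits. We help it by telling it when it
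reads a marked slot. After it stops, let it read all remaining slots in a fixed order. The \emph{rank}
of a block is the position of its marked slot in the order in which the slots of the block are first
read.

The ranks and the bits determine the whole execution, and hence the marked slots. So the map from
(marked slots, bits) to (ranks, bits) is a bijection. It follows that the ranks are uniform,
independent, and independent of the bits. The number $Y$ of ranks at most $t/4$ is binomial with
parameters $V$ and $1/4$.

If the procedure guesses after at most $tV/16$ reads, then at most $V/4$ blocks received more than
$t/4$ reads. So at least $3V/4-Y$ marked slots are unread. Given the ranks and everything seen before
the guess, the bits of these blocks are still uniform. The probability of guessing all bits within
$tV/16$ reads is therefore at most
\[
\E\,2^{Y-3V/4}=\bigl(\tfrac54\cdot2^{-3/4}\bigr)^V\le(3/4)^V .
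\]
The sum over the $2^S$ values of the memory is at most $1/4$.
The actual algorithm answers correctly with probability at least $3/4$. So in each sweep it makes more
than $tV/16\ge N/160$ reads with probability at least $1/2$.
Hence $NU\ge\frac Q{2V}\cdot\frac N{320}$, which proves~\eqref{SU}.

\paragraph{The first bound.}
It is trivial if $\mu>\ln^{-11}N$. Otherwise apply Lemma~\ref{LemWeak} with $k=\lceil\log_2N\rceil$.
For large $N$ we have $D+2\le d$, and~\eqref{Markov} holds because $\eps\le N^{-5}$.

\paragraph{The second bound.}
It suffices to treat $\mu=1$. Indeed, multiplying all records by $\sqrt\mu$ and using regularization
$\mu$ multiplies the minimizers by $1/\sqrt\mu\ge1$. For a small absolute constant $c_1>0$, put
\[
M=\bigl\lfloor\min\{N,\omega\}^{c_1}\bigr\rfloor,\qquad
Z=\bigl\lfloor\min\{d,M\}^{1/4}\bigr\rfloor,\qquad
k=\Bigl\lceil\frac{\ln M}{\ln Z}\Bigr\rceil .
\]
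The number $M$ tends to infinity with $N$. Since $d\ge\ln^2N$, for large $N$ we have $k\le\ln^2M$ and
$D+2\le\min\{d,\sqrt M\}$. In particular $\ln k=O(\ln Z)$, and so $k\ln k=O(\ln M)$.
Lemma~\ref{LemPrecise} applies with
\[
\ln\frac1{\eps_1}=\ln N+O\Bigl(\ln M+\frac{\ln^2M}{\ln d}\Bigr)\le\ln N+O(c_1)\ln\frac1\eps .
\]
As $\ln N\le\frac15\ln(1/\eps)$, condition~\eqref{Markov} holds if $c_1$ is small enough.
Finally $M^{1/3}\le Q\le M/20$ and $Z^k\ge M$, so~\eqref{SU} gives the claim. \qed

\subsection{Proof of Theorem~\ref{ThmSETH}}

Suppose that an algorithm with the excluded amortized time $U$ exists. We use it to solve Orthogonal
Vectors, splitting one list into small groups and restoring the memory between batches of queries, as
is standard for dynamic problems~\cite{abboud}.
Let $\theta=\xi/(5P)$, take the corresponding $\kappa$, and consider two lists of $K$ vectors.
Put $N=\lceil K^{1/(2P)}\rceil$. The vectors have length $O(\ln N)$.
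From now on, constants may depend on $\xi$ and $P$.

Split the coordinates into $k$ parts of length $r$, padding with zeros, and let $Z=2^r$.
A vector of the second list is then a word in $[Z]^k$. To a vector of the first list assign the pattern
whose $l$th factor consists of all strings orthogonal to its $l$th part.
A word lies in this pattern exactly when the two vectors are orthogonal.

For (a), take $r=1$. Lemma~\ref{LemWeak} applies and gives $Q\ge N^{\beta-\xi/2}$.
For large $N$ we have $D+2\le d$, and~\eqref{Markov} holds.

For (b), take $r=\lfloor\frac\xi4\log_2d\rfloor$. Then $k=O(\ln N/\ln d)$.
Since $\ln^2N\le d\le N$, we get $k\ln k=O(\ln N)$ and $D+2\le\min\{d,N^{\xi/3}\}$ for large $N$.
Lemma~\ref{LemPrecise} with $M=N$ gives $Q\ge N^{1-\xi/2}$ and $\ln(1/\eps_1)=O(\ln^2N/\ln d)$.
So~\eqref{Markov} holds for a sufficiently large $C=C(\xi,P)$.

In both cases $(U+\poly(\log N))/Q=O(N^{-\xi/2})$.
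Split the first list into $O(K/N)$ groups of $N_0$ vectors, padding with empty patterns.
For each group, build the dataset and train the algorithm. This takes total time
$O(KN^P)=O(K^{3/2})$.

Split the second list into $O(K/Q)$ batches of at most $Q$ words. For every group and every batch,
perform the deletions and decode the answers. Record all writes to memory, and undo them afterwards.
The expected total time is
\[
O\Bigl(\frac KN\cdot\frac KQ\cdot N\bigl(U+\poly(\log N)\bigr)\Bigr)=O\bigl(K^{2-\xi/(4P)}\bigr).
\]
Each deletion sequence is independent of the random choices of the algorithm, so each answer is
correct with probability at least $3/4$. Repeat the whole computation $O(\log K)$ times independently,
including the training, and take the majority for each group and word. All answers are then correct
with probability at least $9/10$. Stopping at ten times the bound on the expected time gives a
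bounded-error algorithm with running time $O(K^{2-\theta})$, which contradicts SETH. \qed

\end{document}
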